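# Rank and series–parallel structure of extended n-step matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu introduced extended n-step (ENS) matrices in order to carry a linear bound for Lemke's algorithm over to matrices with vanishing principal minors. We ask how singular such a matrix can be. Let π be the largest order of a nonsingular principal submatrix of an ENS matrix, and let d be the dimension of its cone of ENS vectors. We show that its index set splits into at most 2π − d classes, each determining a principal submatrix of rank one. The bound is attained for all 1 ≤ d ≤ π. In particular, an ENS matrix of order n with no vanishing principal minor of order two has rank greater than n/2. If the nonsingular principal submatrices form a matroid, as in the symmetric positive semidefinite case, that matroid is series–parallel, and every loopless series–parallel matroid occurs. If the rows form a connected matroid, the ENS vector is unique up to scale, and the linear complementarity problem can be solved in strongly polynomial time without that vector being supplied.

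## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ with

$$z\ge 0,\qquad q+Mz\ge 0,\qquad z^T(q+Mz)=0 .$$

Pang and Chandrasekaran [11] showed that Lemke's algorithm needs at most $n+1$ pivots when $M$ is nondegenerate and the covering vector has the n-step property. Chu [4] removed the nondegeneracy assumption by defining extended n-step (ENS) vectors and matrices. Her bound on the number of iterations is $\operatorname{rank}M$, and her proof gives the possibly smaller number $\pi(M)$, the largest order of a nonsingular principal submatrix.

This raises a question about the reach of the extension. How far below $n$ can these numbers fall, and which linear dependencies can an ENS matrix have? The all-ones matrix is ENS, so blocks of rank one must be allowed for. We prove that, apart from such blocks, the rank cannot fall as low as $n/2$. More precisely, the least number $c(M)$ of classes in a partition of the indices into principal blocks of rank one satisfies

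$$c(M)+\dim\Delta_M\le 2\pi(M),$$

where $\Delta_M$ is the cone of ENS vectors. When the nonsingular principal submatrices form a matroid, we determine exactly which matroids occur. In particular, the null spaces of symmetric positive semidefinite ENS matrices are, up to positive scaling of the variables, the circulation spaces of series–parallel networks. Singularity also has an algorithmic use, since dependencies among the rows reveal the ENS vector.

The closest structural result we know is that of Morris and Lawrence [8]: a $\mathbf P$-matrix has a strict n-step vector exactly when its transpose is a hidden Minkowski matrix. The obvious singular analogue fails, because a hidden $\mathbf Z$-matrix in $\mathbf P_0\setminus\mathbf P$ is never ENS [4, Corollary 15]. Later work has enlarged the range of the pivoting results [1, 10]. Kosachev [7] gave a polynomial test of the non-strict n-step inequalities for the all-ones vector when $M$ is symmetric positive definite. We have not found a lower bound on the rank of ENS matrices, or a description of their null spaces, in the literature.

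Section 2 collects background, and Section 3 gives a decomposition used throughout. The recovery of the ENS vector, the rank inequality and the series–parallel classification are proved in Sections 4, 5 and 6, respectively.

## 2. Background

### 2.1. Notation and matroids

Let $N=\{1,\dots,n\}$. For $\alpha\subseteq N$ we write $\bar\alpha=N\setminus\alpha$ and $r(\alpha)=\operatorname{rank}M_{\alpha\alpha}$. The symbols $M_{\alpha\cdot}$ and $M_{\cdot\alpha}$ denote sets of full rows and columns, and $\operatorname{pos}A$ is the cone generated by the columns of $A$. The all-ones vector is $e$, the unit vectors are $e_i$, and $z^+$ is the positive part of $z$.

Matroid terminology follows Oxley [9]. The *row matroid* and *column matroid* of $M$ record linear independence of its rows and of its columns. Two indices lie in the same component when they are joined by a chain of overlapping circuits, and a matroid with one component is *connected*.

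**Theorem 1** (weight splitting [6]). *Suppose two matroids on the same set have a common basis, and let $w$ be an integer weight function. Then $w=w_1+w_2$ with $w_1,w_2$ integer, such that the maximum $w$-weight of a common basis equals the maximum $w_1$-weight of a basis of the first matroid plus the maximum $w_2$-weight of a basis of the second.*

A *network* will mean a two-terminal series–parallel directed graph. It is either a single arc from its source to its sink, or the series or parallel composition of two networks. A *flow* is a real vector on the arcs, of any sign, that is conserved at all vertices other than the terminals. Its *value* is the net outflow of the source, and a *circulation* is a flow of value zero.

Let $U_{2,4}$ be the four-point line and $\mathcal K_4$ the cycle matroid of the complete graph on four vertices. Both are connected and isomorphic to their duals. A matroid, connected or not, is *series–parallel* if it has neither as a minor. The following facts are classical.

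**Theorem 2** ([2, 3, 9]).

(i) *A matroid is binary if and only if it has no $U_{2,4}$ minor.*

(ii) *If a connected series–parallel matroid has at least two elements and $j$ is any one of them, then it is the cycle matroid of a network together with an extra edge $j$ joining the terminals.*

(iii) *If two real matrices have the same binary column matroid, their null spaces differ by a nonsingular diagonal scaling.*

### 2.2. The extended n-step property

We take as definition the characterization in [4, Theorem 8].

**Definition 3.** A vector $p>0$ is an *ENS vector* for $M$ if $p_\alpha\in\operatorname{pos}M_{\alpha\alpha}$ for every nonempty $\alpha\subseteq N$. The set of such vectors is $\Delta_M$, and $M$ is an *ENS matrix* if $\Delta_M\neq\emptyset$.

An ENS matrix has a positive diagonal. The property passes to principal submatrices and is preserved by positive scaling of rows and columns. By $\dim\Delta_M$ we mean the dimension of the linear span of $\Delta_M$.

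**Theorem 4** ([4]). *With a covering vector from $\Delta_M$, Lemke's algorithm solves $\mathrm{LCP}(q,M)$, for any $q$, in at most $\operatorname{rank}M$ iterations.*

For $p\in\Delta_M$ put

$$X(p)=\{x\ge0: Mx=p\}.$$

This set is nonempty and does not contain $0$.

**Lemma 5.** *If $p\in\Delta_M$ and the rows indexed by $\alpha$ span the row space of $M$, then $X(p)$ has a point supported in $\alpha$.*

*Proof.* Take $x^0\in X(p)$, and take $x\ge0$ supported in $\alpha$ with $(Mx)_\alpha=p_\alpha$. Then $M_{\alpha\cdot}(x-x^0)=0$, so $M(x-x^0)=0$. □

## 3. Indecomposable index sets

The rank of a matrix can be much larger than $\pi(M)$. In this section we pass to principal blocks for which the two numbers agree. The tools are those of matroid intersection.

**Definition 6.** A nonempty set $\alpha\subseteq N$ is *indecomposable* if $\sum_i r(\alpha_i)>r(\alpha)$ for every partition of $\alpha$ into two or more nonempty sets $\alpha_i$.

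**Lemma 7.** *For every square matrix $M$, the set $N$ has a partition into indecomposable sets $\alpha_1,\dots,\alpha_m$ with $\sum_i r(\alpha_i)\le\pi(M)$.*

*Proof.* Consider the column matroid of $[\,I\mid M\,]$, with element $i$ standing for $e_i$ and $i'$ for $M_{\cdot i}$. Consider also the partition matroid whose bases contain one element of each pair $\{i,i'\}$. The common bases correspond to the sets $\alpha$ with $M_{\alpha\alpha}$ nonsingular, the empty set included. With weights $w(i)=0$ and $w(i')=1$, the maximum weight of a common basis is $\pi(M)$.

Split $w=w_1+w_2$ as in Theorem 1, and put $h_i=-\max\{w_2(i),w_2(i')\}$. Then $w_1(i)\ge h_i$ and $w_1(i')\ge h_i+1$. Hence, if $i$ is given weight $h_i$ and $i'$ weight $h_i+1$, every basis of $[\,I\mid M\,]$ has weight at most $\pi(M)+\sum_i h_i$. This remains true when a constant is added to all $h_i$, so assume $h\ge0$.

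By the greedy algorithm, the maximum weight of a basis is the sum, over $\ell\ge1$, of the ranks of the sets of elements of weight at least $\ell$. This sum is

$$\sum_{\ell\ge1}\Big(|\{h\ge\ell\}|+\operatorname{rank}M_{\{h\le \ell-1\},\{h\ge\ell-1\}}\Big)\ \ge\ \sum_i h_i+\sum_{\ell\ge0}r(\{h=\ell\}).$$

So the nonempty level sets of $h$ form a partition with $\sum_i r(\alpha_i)\le\pi(M)$. Among all partitions with this property, one with the most parts consists of indecomposable sets. □

**Lemma 8.** *Suppose $N$ is indecomposable. Then $\pi(M)=\operatorname{rank}M$ and the row matroid is connected. If moreover $p\in\Delta_M$, then $X(p)$ contains a positive vector.*

*Proof.* Since $\pi(M)\le r(N)$, the partition of Lemma 7 has only one part, which gives the first assertion. A separation $(\beta,\bar\beta)$ of the row matroid would give $r(\beta)+r(\bar\beta)\le r(N)$, which proves the second.

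Choose $\alpha$ with $M_{\alpha\alpha}$ nonsingular and $|\alpha|=r(N)$. Write $M_{\cdot\bar\alpha}=M_{\cdot\alpha}C$ and $M_{\bar\alpha\cdot}=RM_{\alpha\cdot}$. Let $\bar x$ be the point of $X(p)$ supported in $\alpha$. The system $Mx=p$ is equivalent to

$$x_\alpha+Cx_{\bar\alpha}=\bar x_\alpha. \tag{1}$$

For $i\in\alpha$ and $t\in\bar\alpha$, draw an arc $i\to t$ if $R_{ti}\ne0$, and an arc $t\to i$ if $C_{it}\ne0$. Let $\beta$ be the set of indices reachable from $\operatorname{supp}\bar x$, including that support. The columns in $\beta$ are spanned by those in $\alpha\cap\beta$, and the rows in $\bar\beta$ by those in $\alpha\setminus\beta$. Thus $r(\beta)+r(\bar\beta)\le|\alpha|$, and indecomposability forces $\beta=N$.

Given $t\in\bar\alpha$, take a shortest path $i_1,t_1,\dots,i_k,t_k=t$ from $\operatorname{supp}\bar x$ to $t$. The matrix $(R_{t_bi_a})$ is triangular with nonzero diagonal. Replacing the $i_a$ by the $t_a$ in $\alpha$ therefore gives a row basis, and by Lemma 5 some $x\in X(p)$ is supported in it. Because the path is shortest, row $i_a$ of (1) reads

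$$\sum_{b\ge a-1}C_{i_at_b}x_{t_b}=0\qquad(a\ge2),$$

with $C_{i_at_{a-1}}\neq0$. If $x_{t_k}=0$, these equations give $x_{t_b}=0$ for all $b$, and row $i_1$ gives $\bar x_{i_1}=0$, which is false. Hence $x_t>0$.

If $i\in\alpha\setminus\operatorname{supp}\bar x$, a shortest path to $i$ consists of such a path followed by an arc $t_k\to i$. Row $i$ of (1) then gives $x_i=-C_{it_k}x_{t_k}\ne0$. So every coordinate is positive at some point of $X(p)$, and an average of these points is positive. □

## 4. Recovery of the ENS vector from row dependencies

Say that a diagonal matrix $D$ *fits* $\alpha$ if $M_{\alpha\alpha}^Ty=0$ implies $M_{\alpha\alpha}^TD_{\alpha\alpha}y=0$. Equivalently, $\operatorname{rank}[\,M_{\alpha\alpha}\mid D_{\alpha\alpha}M_{\alpha\alpha}\,]=r(\alpha)$. This holds whenever $D_{\alpha\alpha}$ is a multiple of the identity.

**Lemma 9.** *Let $M$ be an ENS matrix. Suppose $D$ does not fit $\alpha$ but fits $\alpha\setminus\{t\}$ for every $t\in\alpha$. Then the null space of $M_{\alpha\alpha}$ is spanned by one vector $z$, and for every $p\in\Delta_M$ the vector $p_\alpha$ is a positive multiple of $M_{\alpha\alpha}z^+$.*

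*Proof.* We may assume $\alpha=N$. Let $K$ be the null space of $M^T$. By hypothesis,

$$y\in K,\ y_t=0\quad\Longrightarrow\quad (M^TDy)_j=0\ \text{ for all } j\ne t. \tag{2}$$

Choose $k$ so that the functional $\psi(y)=(M^TDy)_k$ is not identically zero on $K$. For $t\neq k$, the subspace $\{y\in K:y_t=0\}$ has codimension at most one in $K$ and lies in $\ker\psi$ by (2). It therefore equals $\ker\psi$. So every vector of $\ker\psi$ is supported in $\{k\}$, and is zero because $m_{kk}>0$. Thus $K$ is spanned by one vector $y$, and $y_t\ne0$ for all $t\ne k$. The null space of $M$ is also one-dimensional. Let $z$ span it.

We claim that every coordinate vanishes somewhere on $X(p)$. If $y_t\ne0$, the rows other than row $t$ span the row space, and Lemma 5 applies. It remains to treat coordinate $k$ when $y_k=0$. Then (2) gives $M^TDy=\psi(y)e_k$. So $Dy$, restricted to $N\setminus\{k\}$, annihilates the columns of the corresponding principal submatrix, and Definition 3 gives $(Dy)^Tp=0$. For $x\in X(p)$ we obtain $\psi(y)x_k=(Dy)^TMx=0$. This proves the claim.

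Write $X(p)=\{x^0+\theta z:\theta\in J\}$, where $J$ is an interval. Coordinates with $z_i=0$ vanish identically. Those with $z_i>0$ vanish at the left end of $J$, and those with $z_i<0$ at the right end. Both signs occur, since $0\notin X(p)$. Hence $J=[\theta_0,\theta_1]$, and the point at $\theta_1$ is $(\theta_1-\theta_0)z^+$. Therefore $p=(\theta_1-\theta_0)Mz^+$, with $\theta_1>\theta_0$ because $p\ne0$. □

**Theorem 10.** *Let $M$ be an ENS matrix. If $i$ and $j$ lie in the same component of the row matroid, then $p_i/p_j$ is the same for all $p\in\Delta_M$. For rational $M$, these ratios can be computed from $M$ in strongly polynomial time.*

*Proof.* We maintain a partition of $N$ such that the ratios within each class are known and independent of $p$. We start with singletons. Let $D$ be the diagonal matrix that assigns the number $\ell$ to the indices of the $\ell$-th class.

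If $D$ does not fit $N$, delete indices one at a time, preserving the failure to fit, until a set $\alpha$ satisfying the hypothesis of Lemma 9 is reached. The lemma gives all ratios within $\alpha$. Since $D_{\alpha\alpha}$ is not scalar, $\alpha$ meets at least two classes. Merge the classes that it meets, and repeat.

After at most $n-1$ rounds, $D$ fits $N$. Let $y$ be a null vector of $M^T$ whose support is a circuit. Then $Dy$ is a null vector with the same support, hence a multiple of $y$. So every circuit, and therefore every component, lies within one class.

Each round uses $O(n^2)$ Gaussian eliminations. Each final ratio is a product of fewer than $n$ ratios supplied by Lemma 9, so all numbers have polynomial size. □

Combining this with Theorem 4 gives the following.

**Corollary 11.** *If $M$ is an ENS matrix with a connected row matroid, then $\Delta_M$ is a single ray. For rational data, $\mathrm{LCP}(q,M)$ can then be solved in strongly polynomial time from $q$ and $M$ alone.*

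## 5. The rank inequality

The main step is to find vectors in the row space whose positive entries are confined to blocks of rank one. They play a role similar to that of the $\mathbf Z$-matrices in the theorem of Morris and Lawrence, but no assumption on the signs of principal minors is needed.

**Lemma 12.** *Let $p\in\Delta_M$ and $r=\operatorname{rank}M\ge2$, and suppose $X(p)$ contains a positive vector. Then there are sets $\tau_1,\dots,\tau_m$, with $2\le m\le r$, such that $r(\tau_\ell)=1$ for each $\ell$ and the columns of $M$ outside $\tau_1\cup\dots\cup\tau_m$ have rank at most $r-m+1$.*

*Proof.* Scale the rows so that $p=e$, and fix $x^0>0$ with $Mx^0=e$. Let $G$ be the space of vectors $g$ in the row space of $M$ with $g^Tx^0=0$. Then $\dim G=r-1$ and $G^\perp=\ker M+\mathbb Rx^0$. In particular, $M$ maps $G^\perp$ to multiples of $e$. Let $S$ be the unit sphere of $G$. For $g\in S$, the set $P(g)=\{j:g_j>0\}$ is nonempty because $x^0>0$.

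*Step 1. For every nonzero $\xi\in G$ there is $g\in S$ such that $g^T\xi\ge0$ and $M\xi$ is constant on $P(g)$.*

For each $g\in S$, Definition 3 gives $x(g)\ge0$, supported in $P(g)$, with $(Mx(g))_i=1$ for $i\in P(g)$. Note that $g^Tx(g)>0$.

Fix $\delta>0$. Cover $S$ by finitely many open neighborhoods $U_k$ of points $g^{(k)}$, such that $\|g-g^{(k)}\|<\delta$ and $g^Tx(g^{(k)})>0$ for all $g\in U_k$. Take a subordinate partition of unity $(\lambda_k)$. Let $f(g)$ be the orthogonal projection onto $G$ of

$$u(g)=\sum_k\lambda_k(g)\,x(g^{(k)}).$$

Then $g^Tf(g)>0$ on $S$. The map $f/\|f\|$ is therefore homotopic to the identity of $S$, and so it is onto. Choose $g$ such that $f(g)$ is a positive multiple of $\xi$. Then $g^T\xi>0$.

If $g_i\ge\delta$, then $i\in P(g^{(k)})$ whenever $\lambda_k(g)>0$, and so $(Mu(g))_i=1$. Since $u(g)-f(g)\in G^\perp$, the vector $M\xi$ is constant on $\{i:g_i\ge\delta\}$. Any limit point of these vectors $g$ as $\delta\to0$ has the required properties.

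*Step 2. Let $\Gamma$ be the set of $g\in S$ for which the rows of $M$ indexed by $P(g)$ are all equal. Then $0\in\operatorname{conv}\Gamma$.*

The set $\Gamma$ is the intersection of $S$ with finitely many polyhedral cones, so it is compact. If $0\notin\operatorname{conv}\Gamma$, the vectors $\xi\in G$ with $g^T\xi<0$ for all $g\in\Gamma$ form a nonempty open subset of $G$. Two distinct rows of $M$ differ by a nonzero vector of $G$. We can therefore choose a nonzero $\xi$ in this open set such that $(M\xi)_i\ne(M\xi)_j$ whenever rows $i$ and $j$ are distinct. The vector $g$ given by Step 1 then lies in $\Gamma$ and satisfies $g^T\xi\ge0$, a contradiction.

*Step 3.* Take a minimal subset $\{g^1,\dots,g^m\}$ of $\Gamma$ whose convex hull contains $0$. Then $m\ge2$, the vectors span a space of dimension $m-1\le r-1$, and a strictly positive combination of them is zero. Put $\tau_\ell=P(g^\ell)$. Its rows are equal and its diagonal is positive, so $r(\tau_\ell)=1$.

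If $j$ lies in no $\tau_\ell$, the numbers $g^\ell_j$ are all nonpositive, and hence all zero. So an $(m-1)$-dimensional subspace of the row space vanishes on the columns outside $\bigcup_\ell\tau_\ell$. □

**Theorem 13.** *Every ENS matrix satisfies*

$$c(M)+\dim\Delta_M\ \le\ 2\pi(M)\ \le\ 2\operatorname{rank}M .$$

*Proof.* We first prove by induction on $n$ that

$$c(M)\le 2r-1,\qquad\text{where } r=\operatorname{rank}M. \tag{3}$$

This is clear if $r=1$. If $N$ is not indecomposable, it has a proper partition with $\sum_i r(\alpha_i)\le r$, and induction gives $c(M)\le\sum_i(2r(\alpha_i)-1)\le2r-2$.

Otherwise Lemmas 8 and 12 apply. A nonempty subset of a block of rank one again has rank one, so $\tau=\bigcup_\ell\tau_\ell$ can be partitioned into at most $m$ such blocks. If $\tau=N$, then $c(M)\le m\le r$. If $\tau\neq N$, induction applied to $\bar\tau$ gives

$$c(M)\le m+2(r-m+1)-1=2r-m+1\le2r-1 .$$

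This proves (3).

Now take a partition into indecomposable sets $\alpha_1,\dots,\alpha_k$ as in Lemma 7. Applying (3) to each block gives $c(M)\le2\pi(M)-k$. By Lemma 8 and Corollary 11, each block has only one ray of ENS vectors. Every $p\in\Delta_M$ restricts to a point of that ray, so $\dim\Delta_M\le k$. □

**Corollary 14.** *Let $M$ be an ENS matrix of order $n$.*

(i) *If no principal minor of order two vanishes, then $M$ has a nonsingular principal submatrix of order at least $(n+\dim\Delta_M)/2$.*

(ii) *If $M$ is symmetric positive semidefinite, it has at most $2\operatorname{rank}M-1$ pairwise nonproportional columns.*

*Proof.* In (i) we have $c(M)=n$. In (ii), a principal block of rank one consists of indices whose full columns are proportional. □

Thus, for convex quadratic programs over the nonnegative orthant, the rank bound of Theorem 4 gains less than a factor of two over the number of variables, once proportional columns are merged.

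**Example 15** (sharpness). Let $L=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}$, and with $k\ge0$ copies of $L$ put

$$B_k=ee^T+\big((0)\oplus L\oplus\dots\oplus L\big).$$

This matrix is symmetric positive semidefinite, of order $2k+1$ and rank $k+1$, and its principal minors of order two are positive.

The vector $e$ is an ENS vector. Indeed, it equals the first column, and also the average of the two columns belonging to any copy of $L$. A principal submatrix containing neither the first index nor such a pair is $I+ee^T$.

For $1\le d\le r$, the ENS matrix $M=B_{r-d}\oplus I_{d-1}$ has rank $r$, with $c(M)=2r-d$ and $\dim\Delta_M\ge d$. So equality holds throughout Theorem 13, with $\dim\Delta_M=d$ and $\pi(M)=r$.

**Example 16.** Take a directed graph on $N$ whose arcs $i\to j$ all have $i<j$. Put $m_{ij}=0$ if $i\to j$ is an arc, and $m_{ij}=1$ otherwise. The first column of every principal submatrix is all ones, so $M$ is ENS. Subtracting consecutive rows shows that $M_{\alpha\alpha}$ is nonsingular exactly when $\alpha$ is the vertex set of a directed path.

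For $k$ disjoint arcs, $\pi(M)=2$ while $\operatorname{rank}M\ge k-1$. So $\pi(M)$ can be far below the rank. For one arc and an isolated vertex, the nonsingular principal submatrices do not form a matroid.

**Remark 17.** Theorem 13 has no analogue for the larger class of completely-$\mathbf Q$ matrices. For $n\ge2$ distinct angles $\theta_i\in[0,\pi/2)$, the matrix $(\cos(\theta_i-\theta_j))$ is entrywise positive, hence completely-$\mathbf Q$. It is also positive semidefinite of rank two, yet $c(M)=n$.

## 6. Series–parallel structure

Let $\mathcal I(M)$ be the family of sets $\alpha$ with $M_{\alpha\alpha}$ nonsingular, the empty set included. It is the column matroid of $M$ exactly when

$$\det M_{\alpha\alpha}=0\quad\Longrightarrow\quad\text{the columns of } M_{\cdot\alpha}\text{ are linearly dependent.} \tag{4}$$

It is the row matroid under the corresponding condition on rows. The *column adequate* matrices are the $\mathbf P_0$-matrices satisfying (4), and they include all symmetric positive semidefinite matrices [5, Section 3.4]. We begin with a construction.

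**Proposition 18.** *For every network $H$ there are an integer symmetric positive semidefinite matrix $M_H$ with $e\in\Delta_{M_H}$, and a positive diagonal matrix $D_H$, such that $\ker M_H$ is the image under $D_H$ of the circulation space of $H$.*

*Proof.* For a single arc put $L_H=(0)$ and $D_H=(1)$. For the parallel composition of $H_1$ and $H_2$ put $L_H=L_{H_1}\oplus L_{H_2}$ and $D_H=D_{H_1}\oplus D_{H_2}$. For their series composition put

$$L_H=(L_{H_1}\oplus L_{H_2})+\sigma\sigma^T,\qquad D_H=\tfrac12(D_{H_1}\oplus D_{H_2}),$$

where $\sigma$ is $1$ on $H_1$ and $-1$ on $H_2$.

By induction, $L_H$ is positive semidefinite, its null space consists of the vectors $D_Hf$ with $f$ a flow, and $e^TD_Hf$ is the value of $f$. In the series step, the term $\sigma\sigma^T$ imposes equality of the two values. So $M_H=L_H+ee^T$ has the stated null space.

We next show by induction that every nonempty $\alpha$ supports some $x\ge0$ with $e^Tx=1$ such that $L_Hx$ has a constant value $\theta$ on $\alpha$. Necessarily $\theta=x^TL_Hx\ge0$. The case of a single arc is trivial. If $\alpha$ lies within $H_1$ or $H_2$, the vector given by induction works.

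Otherwise take $x^1,x^2$, with values $\theta_1,\theta_2$, for the two parts of $\alpha$, and put $x=(\lambda x^1,(1-\lambda)x^2)$. In the parallel case choose $\lambda\in[0,1]$ with $\lambda\theta_1=(1-\lambda)\theta_2$. In the series case we need

$$\lambda\theta_1+(2\lambda-1)=(1-\lambda)\theta_2-(2\lambda-1),$$

which holds for $\lambda=(\theta_2+2)/(\theta_1+\theta_2+4)$.

Finally, $M_Hx$ equals $1+\theta>0$ on $\alpha$. Hence $e\in\Delta_{M_H}$. □

The converse rests on a fact about the two excluded minors.

**Lemma 19.** *Let $\mathcal N$ be $U_{2,4}$ or $\mathcal K_4$, on a set $J$. Let $a_j$ $(j\in J)$ and $b$ be vectors in a real vector space. Suppose that for every basis $B$ of $\mathcal N$, the vectors $a_j$ $(j\in B)$ are linearly independent and generate a cone containing $b$. Then $b=0$.*

*Proof.* Suppose $b\ne0$, and let $v_j$ be the image of $a_j$ modulo $b$. Any two elements lie in a common basis, so at most one $v_j$ is zero. For each basis $B$, the convex hull of $\{v_j:j\in B\}$ contains $0$. Take any linear functional that vanishes on none of the nonzero $v_j$. It divides their indices into a positive side and a negative side, neither of which contains a basis.

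For $U_{2,4}$ this accounts for at most three elements, a contradiction.

For $\mathcal K_4$, each side is a triangle or has at most two edges, and no two triangles are disjoint. So exactly one $v_j$ vanishes, say that of the edge $34$, and one side is a triangle on the vertices $1,2,3$ or $1,2,4$. In both cases the edges $13$ and $23$ lie on the same side. As this holds for every such functional, $v_{13}$ and $v_{23}$ are parallel. Then $a_{13},a_{23},a_{34}$ are linearly dependent, although these edges form a spanning tree. □

**Theorem 20.** *A matroid on $N$ equals $\mathcal I(M)$ for some ENS matrix $M$ if and only if it is loopless and series–parallel. In that case $M$ can be taken integer, symmetric and positive semidefinite.*

*Proof.* Let the matroid be loopless and series–parallel. By Theorem 2(ii), each component with at least two elements is the cycle matroid of a network, obtained by adding the extra edge as a parallel arc. A component with one element is a single arc. Compose these networks in series to obtain $H$. By Proposition 18 and (4), $\mathcal I(M_H)$ is the cycle matroid of $H$.

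Conversely, let $p\in\Delta_M$ and suppose $\mathcal M=\mathcal I(M)$ is a matroid, with rank function $\rho$. It is loopless because the diagonal of $M$ is positive. Suppose it is not series–parallel. Passing to a principal submatrix, we may assume that every proper restriction is series–parallel. Then $\mathcal M$ is connected.

Since $\rho(\alpha)\le r(\alpha)$ and $\rho(N)=\pi(M)$, the partition of Lemma 7 satisfies $\sum_i\rho(\alpha_i)\le\rho(N)$. By connectedness it has one part, so $\rho(N)=\operatorname{rank}M$. Every basis of $\mathcal M$ is therefore a row basis and a column basis of $M$. By Lemma 5, its columns generate a cone containing $p$.

Let $\mathcal N=U_{2,4}$ if $\mathcal M$ has this minor. Otherwise $\mathcal M$ is binary, and we let $\mathcal N=\mathcal K_4$. Call $J\subseteq N$ *critical* if $\bar J$ is independent and $\mathcal M/\bar J\cong\mathcal N$. Equivalently, $J$ spans the dual matroid $\mathcal M^*$ and $\mathcal M^*|J\cong\mathcal N$. A critical set exists, because by minimality the minor is obtained without deletions.

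For critical $J$, apply Lemma 19 to the columns in $J$ and the vector $p$, taken modulo the span of the columns in $\bar J$. It follows that $Mx=p$ has a solution $x^J$ supported in $\bar J$.

Fix a critical set $J$ and an index $k\notin J$. We claim that $J'=(J\setminus\{j\})\cup\{k\}$ is critical for some $j\in J$. By connectedness, $k$ is not a loop of $\mathcal M^*$. If it is parallel in $\mathcal M^*$ to an element of $J$, take that element as $j$. If not, any $j$ will do: $J\cup\{k\}$ is then a five-point line or, in the binary case, the Fano plane, and deleting any point leaves $\mathcal N$.

The set $J\cap J'$ still spans $\mathcal M^*$, so its complement is independent in $\mathcal M$. Both $x^J$ and $x^{J'}$ are supported in that complement, and hence they are equal. Thus $x^J_k=0$. Since $k$ was arbitrary, $x^J=0$, contradicting $p>0$. □

Under (4), the null space itself can be identified.

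**Theorem 21.** *For a subspace $K$ of $\mathbb R^n$, the following are equivalent.*

(a) *$K$ is the null space of a symmetric positive semidefinite ENS matrix.*

(b) *$K$ is the null space of an ENS matrix satisfying (4).*

(c) *$K$ is the image, under a positive diagonal matrix $D$, of the circulation space of a network $H$ with arc set $N$.*

*Proof.* That (c) implies (a) follows from Proposition 18 by a symmetric diagonal scaling, and (a) clearly implies (b).

Assume (b), with $K=\ker M$ and $p\in\Delta_M$. By (4), $M_{\alpha\alpha}$ and $M_{\cdot\alpha}$ have the same rank, and hence the same null space, for every $\alpha$. So $K$ is the direct sum of the null spaces of the principal blocks given by the components of the column matroid. These blocks again satisfy (4). Series composition takes direct sums of circulation spaces, so we may assume that the column matroid is connected.

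For $y>0$ form the bordered matrix

$$M'=\begin{bmatrix}M&p\\ y^TM&y^Tp\end{bmatrix}.$$

Its last column is an ENS vector for it. If $M_{\alpha\alpha}$ is nonsingular, the principal minor of $M'$ on $\alpha\cup\{n+1\}$ is

$$\det M_{\alpha\alpha}\cdot y^T\big(p-M_{\cdot\alpha}M_{\alpha\alpha}^{-1}p_\alpha\big).$$

For generic $y$, this is nonzero whenever $p$ lies outside the span of the columns in $\alpha$. Dependent columns of $[\,M\mid p\,]$ remain dependent in $M'$. Together with (4), this shows that $\mathcal I(M')$ is the column matroid of $[\,M\mid p\,]$. That matroid is series–parallel by Theorem 20. It is connected, since $p$ is nonzero and lies in the span of the other columns.

By Theorem 2(ii) and (iii), there are a network $H$ and a nonsingular diagonal matrix $D$ such that $Mx=\lambda p$ holds exactly when $x=Df$ for a flow $f$ of value $\lambda$. Taking $\lambda=0$ identifies $K$.

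It remains to check the signs in $D$. Every arc $j$ lies on a directed path from source to sink. Let $f$ be the unit flow on this path. The path is contained in a basis of $\mathcal I(M)$, and $Df$ is the unique solution of $Mx=p$ supported in that basis. By Lemma 5 it is nonnegative, so $D_{jj}>0$. □

**Corollary 22.** *Let $M$ be a column adequate ENS matrix. There are a network $H$ and a positive diagonal matrix $D$ with the following property. For every $q$, the solution set of $\mathrm{LCP}(q,M)$ is the image under $D$ of the set of nonnegative arc vectors on a subgraph of $H$ having prescribed net outflow at every vertex.*

*Proof.* A solution $z^*$ exists by Theorem 4. By column adequacy, $w=q+Mz$ is the same for all solutions [5, Section 3.4]. The solutions are therefore the vectors $z\ge0$ with $z-z^*\in\ker M$ and $z_j=0$ whenever $w_j>0$. Apply Theorem 21. □

**Remark 23.** The appearance of these networks parallels Duffin's theorem [3] that series–parallel networks are those whose current directions do not depend on the resistances. Under (4), every column basis is feasible for $p$, and the series–parallel conclusion can also be reached from Zaslavsky's count of bounded regions [12] and Brylawski's theorem on the beta invariant [2]. In that case Theorem 21 explains the number $2r-1$: it is the maximum number of edges of a simple series–parallel graph on $r+1$ vertices.

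By Example 16, a general ENS matrix need not define a matroid, so Theorem 13 cannot be obtained in this way. We do not classify the families $\mathcal I(M)$ that fail to be matroids.
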